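# From quadratic costs to pseudo-likelihood: learning curves for the Inverse Ising problem with polynomially many observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $M$ of observations is proportional to the number $N$ of spins, the best local cost function for learning a dense Ising model in its paramagnetic phase is quadratic. At fixed $N$, however, the quadratic cost is biased and pseudo-likelihood is consistent. We ask how the one gives way to the other. For the Sherrington–Kirkpatrick model at every $\beta<1$, we prove that this happens in infinitely many steps. If $M=N^\gamma$ with $k<\gamma<k+1$, the optimal local cost is obtained from pseudo-likelihood by replacing $\tanh$ with its best polynomial approximation of degree $2k-1$. We compute the learning curve of every admissible local cost, including its error floor. We also determine the leading finite-size correction to the inverse correlation matrix. It shows that pseudo-likelihood overtakes the mean field estimator at an explicit multiple of $N^3$ observations, and it yields a corrected estimator which stays ahead for all $\gamma<4$.

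## 1. Introduction

Ising models are fitted to neural recordings, protein sequences and many other kinds of data [1]. The likelihood is intractable for large systems, and two substitutes are in common use. Mean field methods read the couplings off the inverse of the empirical correlation matrix [2, 3]. Local methods, such as pseudo-likelihood [4, 5], minimise a separate cost function for each spin.

Bachschmid-Romano and Opper [6] compared these methods for $M=\alpha N$ observations, using replicas and cavity arguments (see also Berg [7]). They found that the best local cost is quadratic, and that the mean field estimator matches it as $\alpha\to\infty$. For the Sherrington–Kirkpatrick (SK) model, both beat pseudo-likelihood by a constant factor in that limit. This ranking cannot persist when $M$ grows at fixed $N$, since of the three only pseudo-likelihood is consistent. We therefore ask: *for how many observations does the quadratic cost remain optimal, and what takes its place?*

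We answer this rigorously in the whole paramagnetic phase of the SK model.

- A local cost has an integer *order* $k$, and its error is asymptotically $cN/M+bN^{-k}$ with explicit constants (Theorem 1).
- The optimal cost changes whenever $M$ passes an integer power of $N$. The successive optima are polynomials of degree $2,4,6,\dots$, and pseudo-likelihood is their limit (Theorem 2).
- The mean field estimator has an explicit error floor of order $N^{-2}$. The Sessak–Monasson correction changes the constant but not the order, and one further term removes this floor (Theorems 3 and 4).

The closest rigorous results concern the approximation $C\approx(1+\beta^2-\beta J)^{-1}$ of the correlation matrix. El Alaoui and Gaitonde [8] proved it with a Frobenius error of order one, and Brennecke, Schertzer, Xu and Yau [9] proved it in operator norm. The bias of the mean field estimator has Frobenius norm of order $N^{-1/2}$, below the resolution of both results. Du, Huang, Mohanty and Rajaraman [10] obtained high-probability covariance bounds by expanding cavity cumulants and inverting the Thouless–Anderson–Palmer (TAP) matrix. They also report unpublished work on higher-order Plefka approximations. Section 4 applies their strategy to cumulants of all orders. In statistics, mismatched link functions for Gaussian regressors go back to Brillinger [11], and the comparison of logistic with linear methods to Efron [12].

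Section 2 defines the estimators, and Sections 3 and 4 develop the cavity estimates. Section 5 derives the learning curves of local costs and Section 6 optimises them. Section 7 treats mean field estimators, Section 8 locates the crossovers, and Section 9 concludes. Three technical steps are proved in the appendices.

## 2. Estimators and teacher–student scenario

Consider $N=n+1$ spins $\sigma_0,\dots,\sigma_n\in\{\pm1\}$ with distribution
$$P(\sigma|J)\propto\exp\Big[\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big].$$
The teacher matrix $J$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathcal N(0,1/n)$ variables. The inverse temperature $\beta\in(0,1)$ is known. We write
$$v=\beta^2,\qquad s=\frac{v}{1-v},\qquad t=\frac vn .$$

The student observes $M$ independent configurations, where $N^{1+\delta}\le M\le N^{1/\delta}$ for some fixed $\delta\in(0,1)$. Their empirical average is $\hat{\mathbb E}$, and $C$ and $\hat C$ are the true and empirical correlation matrices. As in [6], the error is measured on the couplings of one spin:
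$$\varepsilon=\mathbb E\min\Big\{1,\ \sum_{j\ge1}(\hat J_{0j}-J_{0j})^2\Big\}.$$
The expectation is over teacher and data. The cap only serves to discard exceptional samples, and an undefined estimate is charged $1$.

**Local learning.** Put $w=\beta(J_{01},\dots,J_{0n})$ and $\tau=\sigma_0(\sigma_1,\dots,\sigma_n)$. A local cost $\Phi$ defines the training energy
$$E_\Phi(u)=\hat{\mathbb E}\,\Phi(u\cdot\tau).$$
Pseudo-likelihood corresponds to $\Phi_{\rm PL}(x)=\ln2\cosh x-x$.

For convex $\Phi$ we estimate $w$ by the minimiser $\hat u$, and set $\hat J_{0j}=\hat u_j/\beta$. For general $\Phi$ we take the critical point of $E_\Phi$ nearest to the pseudo-likelihood estimate. The proof of Theorem 1 shows that, for costs of order at least one as defined below, this is a local minimum and no other critical point is closer to the teacher.

Throughout, $h$ denotes a $\mathcal N(v,v)$ variable. The cost $\Phi$ may depend on $\beta$ but not on $N$. We call it *admissible* if it is $C^3$, if $\Phi'''$ grows at most polynomially, and if
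$$a_0=\mathbb E\,\Phi''(h)>0,\qquad a_2=\mathbb E\,h^2\Phi''(h)>0 .$$
When $M<N^2$ we also require $\Phi''$ and $\Phi'''$ to be bounded. The two inequalities hold for every convex cost which is not affine.

The *order* of $\Phi$ is the least $k\ge0$ such that
$$\mu_k=\mathbb E\,h^{2k+1}\Phi'(h)\ne0 .$$
The density of $h$ is $e^{x-v/2}$ times that of $\mathcal N(0,v)$. Since $e^x\Phi_{\rm PL}'(x)=-\operatorname{sech}x$ is even, pseudo-likelihood has infinite order.

**Mean field estimators.** For $i\neq j$, the mean field [2] and Sessak–Monasson [3] estimators are
$$\beta\hat J^{\rm MF}_{ij}=-(\hat C^{-1})_{ij},\qquad \beta\hat J^{\rm SM}_{ij}=-(\hat C^{-1})_{ij}+\operatorname{artanh}\hat C_{ij}-\frac{\hat C_{ij}}{1-\hat C_{ij}^2}.$$

## 3. Cavity approach I: averages over the cavity field

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. An event is *overwhelming* if its probability exceeds $1-N^{-D}$ for every $D$ and all large $N$. The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $|X|\le N^\eta Y$ is overwhelming for every $\eta>0$.

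Let $\langle\cdot\rangle$ be the Gibbs average of the cavity system, from which spin $0$ has been removed. It is independent of $w\sim\mathcal N(0,tI)$. Put
$$\Lambda(x)=\ln\langle e^{x\cdot\sigma}\rangle,\qquad\kappa_k=\nabla^k\Lambda(0),\qquad A=\kappa_2,\qquad y=Aw .$$
Odd cumulants vanish by symmetry. The law of $\tau$ is the tilted measure
$$\langle f(\tau)\rangle_w=\langle f(\sigma)e^{w\cdot\sigma}\rangle/\langle e^{w\cdot\sigma}\rangle,$$
which has mean $m=\nabla\Lambda(w)$ and covariance $\chi=\nabla^2\Lambda(w)$.

The cavity system is itself an SK model, with $v$ replaced by $v(1-1/n)$. The estimates of this section and the next are uniform for $v$ in compact subsets of $(0,1)$. Anything proved there for the full system therefore also holds for the cavity system.

We use two standard facts. First, the overlap $R=\sigma^1\cdot\sigma^2/n$ of two replicas satisfies
$$\langle|R|^p\rangle\prec N^{-p/2}\tag{1}$$
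for every $p$. A proof is recalled in Appendix A.

Second, let $T[w^j]$ be the contraction of a tensor $T$ with $j$ copies of $w$, and let ${:}p(w){:}=e^{-t\Delta/2}p(w)$ denote Wick ordering of a polynomial. If $T$ is independent of $w$, hypercontractivity [14] gives
$$T[{:}w^j{:}]\prec N^{-j/2}|T| .\tag{2}$$

For each configuration $\sigma$, the field $g=w\cdot\sigma$ is exactly $\mathcal N(0,v)$. Hence ${:}g^j{:}=v^{j/2}\mathrm{He}_j(g/\sqrt v)$, with $\mathrm{He}_j$ the monic Hermite polynomials. Define
$$T_{j,\ell}=\langle{:}g^j{:}\,\sigma^{\otimes\ell}\rangle,$$
which vanishes when $j+\ell$ is odd.

**Lemma 1.** *We have $T_{j,\ell}\prec N^{(\ell-j)/4}$. If $f=\sum_jf_j\,{:}g^j{:}/j!$ is square integrable under $\mathcal N(0,v)$, then for every $p$*
$$\langle f(g)\sigma^{\otimes\ell}\rangle=\sum_{j<p}\frac{f_j}{j!}T_{j,\ell}+O_\prec(N^{(\ell-p)/4}).$$

*Proof.* By (1), $|\langle\sigma^{\otimes k}\rangle|^2=\langle(nR)^k\rangle\prec N^{k/2}$. Since $T_{j,\ell}=\langle\sigma^{\otimes(j+\ell)}\rangle[{:}w^j{:}]$, the first claim follows from (2).

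The fields of two replicas have correlation $R$. The terms with $j\ge p'$ thus contribute a tensor whose mean square over $w$ is
$$\sum_{j\ge p'}\frac{f_j^2v^j}{j!}\,n^\ell\langle R^{j+\ell}\rangle\le\|f\|_{L^2}^2\,n^\ell\langle|R|^{p'+\ell}\rangle\prec N^{(\ell-p')/2}.$$
Apply Markov's inequality with $p'$ arbitrarily large, and use the first claim for $p\le j<p'$. ∎

**Lemma 2.** *We have $\kappa_2[w^2]-v\prec N^{-1/2}$, and $\kappa_{j+\ell}[w^j]\prec N^{(\ell-j)/4}$ for $(j,\ell)\ne(2,0)$. The Taylor series*
$$\nabla^\ell\Lambda(w)\sim\sum_j\frac{\kappa_{j+\ell}[w^j]}{j!}\quad(\ell\ge1),\qquad w\cdot\nabla^{\ell+1}\Lambda(w)\sim\sum_j\frac{j\,\kappa_{j+\ell}[w^j]}{j!}\quad(\ell\ge0)$$
*can be restricted to $j<p$, for any $p\ge3$, with error $O_\prec(N^{(\ell-p)/4})$.*

*Proof.* Let $F(\lambda,x)=\langle e^{\lambda g-\lambda^2v/2}e^{x\cdot\sigma}\rangle$, so that $\ln F=\Lambda(\lambda w+x)-\lambda^2v/2$. The derivatives of $F$ at the origin are the $T_{j,\ell}$. Hence $\partial_\lambda^j\nabla_x^\ell\ln F(0,0)$ is a finite sum of tensor products of $T$'s whose indices add up to $(j,\ell)$. This gives the bounds.

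At $(\lambda,x)=(1,0)$, the derivatives $\nabla_x^\ell\ln F$ and $\partial_\lambda\nabla_x^\ell\ln F$ are polynomials in $1/F$ and derivatives of $F$, of total order $\ell$ in $x$. Expand the derivatives of $F$ by Lemma 1, with $f=e^{g-v/2}$ or $f=(g-v)e^{g-v/2}$. Expand $1/F$ geometrically, using $F=1+O_\prec(N^{-1/2})$. Products whose first indices add up to $j$ reproduce the $j$th Taylor term. The terms of order at least $p$, including all remainders, are $O_\prec(N^{(\ell-p)/4})$. ∎

## 4. Cavity approach II: TAP equations and cumulants

Let $L(x_0,x)$ be the cumulant generating function of the full system and $\Gamma_k=\nabla^kL(0)$, so that $\Gamma_2=C$. Let $S(x)$ and $B(x)$ be the even and odd parts of $x\mapsto\Lambda(w+x)$. Summing over $\sigma_0$ gives
$$L=S+\ln\cosh Y+\text{const},\qquad Y=x_0+B .$$
With $U=w\cdot\nabla B$ and $\rho=B-w\cdot\nabla S$, differentiation gives an exact form of the TAP equation:
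$$(1+U)\,\partial_0L-\sum_j\beta J_{0j}\,\partial_jL=x_0+(\tanh Y-Y)+\rho .\tag{3}$$

Let $V_0=U(0)=w\cdot m$, and define $V_i$ in the same way for the other spins. Put $K=\operatorname{diag}(1+V_i)-\beta J$, and write $C_i$ for the $i$th column of $C$.

**Proposition 3.**

(a) *$KC-I\prec N^{-1/2}$. With overwhelming probability the spectrum of $C$ lies in a fixed compact subset of $(0,\infty)$. Moreover $(C^{-1})_{ii}=1+v+O_\prec(N^{-1/2})$ and $(C^2)_{ii}=1+s+O_\prec(N^{-1/2})$.*

(b) *$\Gamma_k\prec N^{(k-2)/4}$ for every even $k\ge4$.*

(c) *$\Gamma_4=-2\sum_iC_i^{\otimes4}+O_\prec(1)$.*

*Proof.* A subscript $\ell$ on $U$, $\rho$ or $Y$ denotes the $\ell$th derivative at the origin. The function $U$ is even, while $\rho$ and $Y$ are odd. In the sense of Lemma 2,
$$U_\ell\sim\sum_{j=2,4,\dots}\frac{j\,\kappa_{j+\ell}[w^j]}{j!}\quad(\ell\text{ even}),\qquad\rho_\ell\sim\sum_{j=3,5,\dots}\frac{(1-j)\,\kappa_{j+\ell}[w^j]}{j!}\quad(\ell\text{ odd}).\tag{4}$$
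Hence $V_0=v+O_\prec(N^{-1/2})$, and for $\ell\geq1$
$$U_\ell\prec N^{(\ell-2)/4},\qquad\rho_\ell\prec N^{(\ell-3)/4},\qquad Y_\ell\prec N^{(\ell-1)/4}.$$
Also $Y_1=(1,m)=C_0$.

Eigenvalue rigidity [15] places the ordered eigenvalues of $J$ within $O_\prec(N^{-1/2})$ of the quantiles of the semicircle law on $[-2,2]$. Since $1+\beta^2>2\beta$, the spectrum of $K$ is bounded above and away from zero with overwhelming probability. The semicircle law also gives
$$N^{-1}\operatorname{Tr}K^{-2}=(1-v)^{-1}+O_\prec(N^{-1/2}).$$

*First pass.* Differentiating (3) once shows that row $0$ of $KC-I$ is $(0,\rho_1)$, where $\rho_1=m-\chi w\prec N^{-1/2}$. All rows have the same law, so $KC-I\prec1$ and $\|C\|\prec1$.

Now differentiate (3) $k-1$ times, with $k\ge4$ even. Let $K$ act on the first index of $\Gamma_k$. Then row $0$ of $K\Gamma_k$ is a finite linear combination of

- the tensor $\rho_{k-1}$;
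- products of at least three $Y_\ell$, coming from $\tanh Y-Y$;
- products of one $U_\ell$ with $\ell\ge2$ and at least one $Y_{\ell'}$.

In each product the subscripts add up to $k-1$, so every term is $O_\prec(N^{(k-4)/4})$. Summing squares over the $N$ rows and inverting $K$ proves (b).

*Second pass.* We now know that $\|A\|\prec1$, $\kappa_4\prec N^{1/2}$ and $\kappa_6\prec N$. Since $|\sigma|^2=n$, we have the identity $\Delta\Lambda+|\nabla\Lambda|^2=n$. Write $\operatorname{tr}$ for the contraction of two indices. The second and fourth derivatives of this identity at the origin give
$$\operatorname{tr}\kappa_4=-2A^2,\qquad|\operatorname{tr}\kappa_6|\le8\|A\|\,|\kappa_4|\prec N^{1/2}.\tag{5}$$
Consequently $|\operatorname{tr}^2\kappa_6|\le\sqrt n\,|\operatorname{tr}\kappa_6|\prec N$.

For symmetric $T$, the contraction $T[w^j]$ is a linear combination of the terms $t^i(\operatorname{tr}^iT)[{:}w^{j-2i}{:}]$. By (2), therefore,
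$$\kappa_4[w^2]\prec N^{-1/2},\quad\kappa_4[w^3]\prec N^{-1},\quad\kappa_6[w^3]\prec N^{-1/2},\quad\kappa_6[w^5]\prec N^{-3/2}.\tag{6}$$
Inserting these bounds in (4) and Lemma 2 gives $U_2\prec N^{-1/2}$, $\rho_3\prec N^{-1/2}$ and
$$\rho_1=-\tfrac13\kappa_4[w^3]+O_\prec(N^{-3/2}),\qquad m=y+O_\prec(N^{-1}),\qquad\chi=A+O_\prec(N^{-1/2}).\tag{7}$$

In particular $\rho_1\prec N^{-1}$, so $KC-I\prec N^{-1/2}$. This yields the claims on the spectrum and on $C^{-1}$, as well as $N^{-1}\operatorname{Tr}C^2=1+s+O_\prec(N^{-1/2})$. Applying the last estimate to $A$ gives
$$(C^2)_{00}=1+|m|^2=1+t\operatorname{Tr}A^2+O_\prec(N^{-1/2})=1+s+O_\prec(N^{-1/2}).$$
This proves (a).

Finally, the third derivative of (3) shows that row $i$ of $K\Gamma_4$ equals $-2C_i^{\otimes3}+O_\prec(N^{-1/2})$. Thus
$$K\Gamma_4=-2\sum_ie_i\otimes C_i^{\otimes3}+O_\prec(1),$$
where the sum has norm $O_\prec(N^{1/2})$. Multiplying by $K^{-1}=C+O_\prec(N^{-1/2})$ proves (c). ∎

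## 5. Reconstruction error for local cost functions

**Theorem 1.** *Let $\Phi$ be admissible and of order $k\ge1$. As $N\to\infty$,*
$$\varepsilon_\Phi=(1+o(1))\Big[c(\Phi)\frac NM+\frac{b(\Phi)}{N^k}\Big],$$
*where*
$$c(\Phi)=\frac{1+v}{v}\,\frac{\mathbb E\,\Phi'(h)^2}{a_0^2},\qquad b(\Phi)=\frac{\mu_k^2}{a_2^2\,k!\,[2v^2(1-v)]^k}.$$
*The second term is absent if $k=\infty$. If $k=0$, then $M\varepsilon_\Phi/N\to\infty$.*

*Proof.* Define the mean gradient and Hessian at the teacher,
$$G=\langle\Phi'(w\cdot\tau)\tau\rangle_w,\qquad H=\langle\Phi''(w\cdot\tau)\tau\tau^{\mathsf T}\rangle_w .$$

*The Hessian.* We have $T_{2,2}=\kappa_4[w^2]+(w\cdot y-v)A+2yy^{\mathsf T}$. For $f$ of polynomial growth, apply Lemma 1 to $f(g)e^{g-v/2}$ and use (6). In operator norm this gives
$$\langle f(w\cdot\tau)\tau\tau^{\mathsf T}\rangle_w=\mathbb Ef(h)\,A+\frac{\mathbb E(h^2-v)f(h)}{v^2}\,yy^{\mathsf T}+O_\prec(N^{-1/2}).\tag{8}$$
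Take $f=\Phi''$ and recall that $w\cdot y=v+O_\prec(N^{-1/2})$. Up to errors $O_\prec(N^{-1/2})$, the eigenvalues of $A^{-1/2}HA^{-1/2}$ are $a_0$ and $a_2/v$. So the spectrum of $H$ is bounded above and away from zero, and
$$H^{-1}y=(v/a_2)\,w+O_\prec(N^{-1/2}).$$

*The gradient.* Let $k<\infty$, and apply Lemma 1 to $\Phi'(g)e^{g-v/2}$ with $\ell=1$. Only odd $j$ contribute. By the definition of the order, $f_j=0$ for odd $j<2k+1$, and $f_{2k+1}=\mu_k/v^{2k+1}$. Put
$$\omega^2=2t^2\operatorname{Tr}A^2=\frac{2v^2}{(1-v)N}\big(1+O_\prec(N^{-1/2})\big),\qquad\zeta=\frac{w\cdot y-v}{\omega}.$$
Appendix B shows that
$$T_{2k+1,1}=(2k+1)!!\;\omega^k\,\mathrm{He}_k(\zeta)\,y+O_\prec(N^{-(k+1)/2}).\tag{9}$$
Consequently
$$H^{-1}G=\frac{\mu_k}{a_2\,k!}\Big(\frac{\omega}{2v^2}\Big)^k\mathrm{He}_k(\zeta)\,w+O_\prec(N^{-(k+1)/2}).\tag{10}$$
If $k=\infty$, Lemma 1 gives $G\prec N^{-p}$ for every $p$.

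*The estimator.* Let $\hat G=\nabla E_\Phi(w)$ and $r=N^\eta(\sqrt{N/M}+N^{-1/2})$, with $\eta>0$ small. Appendix C shows that, with overwhelming probability,
$$\hat G-G\prec\sqrt{N/M},\qquad\sup_{|u-w|\le r}\|\nabla^2E_\Phi(u)-H\|\le N^{-\eta}.\tag{11}$$
If $k=0$, then $|\hat G|$ is bounded below by (10). The ball of radius $r$ around $w$ then contains no critical point, which proves the last claim.

If $k\ge1$, then $\hat G\prec N^{-\eta}r$ and $E_\Phi$ is strongly convex on the ball. It therefore has exactly one critical point $\hat u$ there, and
$$\hat u-w=-\big(I+O(N^{-\eta})\big)H^{-1}\hat G .$$
This applies in particular to pseudo-likelihood. Both critical points lie within $O_\prec(N^{-\eta}r)$ of $w$, so $\hat u$ is the estimator defined in Section 2.

*The error.* Given the teacher,
$$\mathbb E|H^{-1}\hat G|^2=\Big(1-\frac1M\Big)|H^{-1}G|^2+\frac1M\operatorname{Tr}\big[H^{-2}\langle\Phi'(w\cdot\tau)^2\tau\tau^{\mathsf T}\rangle_w\big].$$
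By (8) and Proposition 3(a), the trace equals
$$a_0^{-2}\,\mathbb E\Phi'(h)^2\,\operatorname{Tr}A^{-1}+O_\prec(N^{1/2})=v\,c(\Phi)N+O_\prec(N^{1/2}).$$
The variable $\zeta$ is a standardised Gaussian quadratic form whose matrix $A$ has bounded spectrum. It converges to $\mathcal N(0,1)$ with all moments, so $\mathbb E\,\mathrm{He}_k(\zeta)^2\to k!$. Since $|w|^2=v+O_\prec(N^{-1/2})$, the bias (10) contributes $(1+o(1))\,v\,b(\Phi)N^{-k}$.

The exceptional events have probability smaller than any power of $N$. They are negligible because the error is capped and $M$ is polynomial in $N$. Division by $\beta^2=v$ completes the proof. ∎

Equation (10) explains the floor. The variance $w\cdot Aw$ of the cavity field fluctuates by order $N^{-1/2}$ from spin to spin. A cost of order $k$ turns this fluctuation into an error of order $N^{-k/2}$ in the length of the coupling vector.

## 6. The optimal local cost function

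Let $P_k$ be the odd polynomial of degree at most $2k-1$ which minimises $\mathbb E(\tanh h-P(h))^2$. Define
$$\Phi_k(x)=\int_0^xP_k(z)\,dz-x,\qquad d_k=\mathbb E(1-P_k(h))^2,\qquad c_k=\frac{1+v}{v\,d_k}.$$

**Theorem 2.** *Let $M=\lfloor N^\gamma\rfloor$, where $k<\gamma<k+1$ for an integer $k\ge1$. Then $\Phi_k$ is admissible, has order $k$, and satisfies*
$$\frac MN\,\varepsilon_{\Phi_k}\to c_k .$$
*Every other admissible cost, apart from positive multiples of $\Phi_k$ plus constants, has a strictly larger limit, possibly infinite. Moreover $P_k\to\tanh$ in $L^2$ of the law of $h$, and*
$$\frac{(1+v)^2}{v}=c_1<c_2<c_3<\cdots,\qquad c_k\to c_\infty=c(\Phi_{\rm PL})=\frac{1+v}{v\,\mathbb E\operatorname{sech}^2h}.$$

*Proof.* The form of the density of $h$ gives $\mathbb Ef(h)=\mathbb Ef(h)\tanh h$ for odd $f$. For odd $P$ it follows that
$$\mathbb E(1-P(h))^2=\mathbb E\operatorname{sech}^2h+\mathbb E(\tanh h-P(h))^2 .\tag{12}$$
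So $P_k$ is also the orthogonal projection of the constant $1$ on the odd polynomials of degree at most $2k-1$. In particular $\Phi_k$ has order at least $k$. Polynomials are dense in Gaussian $L^2$, so $P_k\to\tanh$ and $d_k\to\mathbb E\operatorname{sech}^2h$. Taking $P=\tanh$ in (12) gives the stated value of $c(\Phi_{\rm PL})$.

*Optimality.* By Theorem 1, $M\varepsilon_\Phi/N$ diverges if $\Phi$ has order less than $k$, and tends to $c(\Phi)$ otherwise. In the latter case put $\psi=-\Phi'$. Gaussian integration by parts gives $\mathbb E(h-v)\psi=v\,\mathbb E\psi'$, and $\mathbb Eh\psi=0$, so $a_0=\mathbb E\psi$. As $\psi$ is orthogonal to $P_k$,
$$a_0^2=\big(\mathbb E\,\psi\,(1-P_k)\big)^2\le d_k\,\mathbb E\psi^2 .$$
Thus $c(\Phi)\ge c_k$, with equality exactly when $\psi$ is proportional to $1-P_k$.

*Strict monotonicity.* Let $\nu$ be the law of $x=h^2$ weighted by $x$, and let $\pi_j$ be its monic orthogonal polynomials. Then the $q_j(h)=h\,\pi_j(h^2)$ are the odd orthogonal polynomials, and
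$$P_k=\sum_{j<k}\frac{\mathbb Eq_j}{\mathbb Eq_j^2}\,q_j,\qquad\mathbb Eq_j=\int\pi_j\,\theta\,d\nu,\qquad\mathbb Eh^2q_j=\int\pi_j\,x\theta\,d\nu,$$
where
$$\theta(x)=\frac{\tanh\sqrt x}{\sqrt x}=\sum_{i\ge1}\frac{2}{x+\pi^2(i-\frac12)^2}.$$

For a smooth function $f$, subtract its interpolating polynomial at the zeros $x_1,\dots,x_j>0$ of $\pi_j$. By orthogonality,
$$\int\pi_jf\,d\nu=\int\pi_j(x)^2\,f[x_1,\dots,x_j,x]\,d\nu,$$
and the divided difference is a value of $f^{(j)}/j!$. The series shows that $\theta^{(j)}$ has strict sign $(-1)^j$, and that $(x\theta)^{(j)}$ has the opposite sign for $j\ge1$. Therefore
$$\mathbb Eq_j\ne0,\qquad\mathbb Eq_j\cdot\mathbb Eh^2q_j<0\qquad(j\ge1).\tag{13}$$
The first relation shows that $d_{k+1}<d_k$ and that $\Phi_k$ has order exactly $k$.

*Admissibility.* For $\Phi_k$ we have $a_0=d_k>0$. For $k=1$ we have $P_1(x)=x/(1+v)$, so $d_1=1/(1+v)$ and $a_2=v$. For $k\ge2$, integration by parts and $\mu_0=\mu_1=0$ give $a_2=\mathbb Eh^2(1-P_k)$. By (13) this expression increases with $k$, so
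$$a_2\ge\mathbb Eh^2(1-P_1)=\frac{v(1-v)}{1+v}>0 .$$
Boundedness of the derivatives is required only for $k=1$, where it holds. ∎

The first step, $\Phi_1$, is the asymptotically optimal quadratic cost of [6]. Its floor coefficient is
$$b(\Phi_1)=\frac{2v^2}{(1+v)^2(1-v)}.$$
The second step is given by
$$P_2(x)=\frac{3(1+4v+v^2)\,x-x^3}{3+12v+9v^2+2v^3},\qquad c_2=c_1+\frac{2v^2(1+v)}{3(1+3v)}.$$
The leading coefficient of $P_k$ has sign $(-1)^{k-1}$, so the optimal cost is not convex when $k$ is even.

## 7. Reconstruction error for mean field estimators

The mean field estimator also comes from a quadratic cost, but its scale is fitted to each spin from the data [6]. This removes the bias (10). The remaining bias is given by the next theorem.

**Theorem 3.** *For every $0<\beta<1$ and $i\ne j$,*
$$-(C^{-1})_{ij}=\beta J_{ij}+\frac23C_{ij}^3-\frac{2\beta^4}{(1-\beta^2)N}\,C_{ij}+\mathcal R_{ij},\qquad\max_i\Big(\sum_{j\ne i}\mathcal R_{ij}^2\Big)^{1/2}\prec N^{-3/2}.$$

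*Proof.* By symmetry and a union bound it suffices to take $i=0$. The Schur complement formula gives
$$C=\begin{pmatrix}1&m^{\mathsf T}\\m&\chi+mm^{\mathsf T}\end{pmatrix},\qquad-(C^{-1})_{0j}=(\chi^{-1}m)_j=w_j+(\chi^{-1}\rho_1)_j .$$
By (5), $\kappa_4[w^3]=\kappa_4[{:}w^3{:}]-6tAy$. Proposition 3(c) for the cavity system, together with (2), gives
$$\kappa_4[{:}w^3{:}]=-2\sum_jA_j\big(y_j^3-3t(A^2)_{jj}\,y_j\big)+O_\prec(N^{-3/2}).$$
Now use $(A^2)_{jj}=1+s+O_\prec(N^{-1/2})$ and (7). With $y^{\circ3}$ denoting the entrywise cube,
$$\rho_1=A\big(\tfrac23y^{\circ3}-2ts\,y\big)+O_\prec(N^{-3/2}).$$
Each $y_j$ is $O_\prec(N^{-1/2})$, so the bracket is $O_\prec(N^{-1})$. By (7) we may replace $\chi^{-1}A$ by $I$ and $y$ by $m$ within the stated error. Finally $ts=\beta^4/((1-\beta^2)n)$. ∎

The cubic term is the third-order term of the small-correlation expansion of [3]. The linear term starts at fifth order in $\beta$, but it has the same order in $N$. Its coefficient can be written as $2s^2/(N(1+s))$. This suggests a corrected estimator, with $\hat s=N^{-1}\sum_{i\ne j}\hat C_{ij}^2$:
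$$\beta\hat J^{\rm corr}_{ij}=-(\hat C^{-1})_{ij}-\frac23\hat C_{ij}^3+\frac{2\hat s^2}{N(1+\hat s)}\,\hat C_{ij}.$$

**Theorem 4.** *As $N\to\infty$,*
$$\varepsilon_{\rm MF}=(1+o(1))\Big[c_1\frac NM+\frac{b_{\rm MF}}{N^2}\Big],\qquad b_{\rm MF}=\frac{v^2}{(1-v)^3}\Big(\frac83+4(1-v)^2\Big),$$
$$\varepsilon_{\rm SM}=(1+o(1))\Big[c_1\frac NM+\frac{b_{\rm SM}}{N^2}\Big],\qquad b_{\rm SM}=\frac{4v^4}{(1-v)^3},$$
*and $\varepsilon_{\rm corr}=(1+o(1))\,c_1N/M+O(N^{-3+\eta})$ for every $\eta>0$.*

*Proof.* Appendix C gives $\|\hat C-C\|\prec\sqrt{N/M}$. With $z=C^{-1}\sigma$, it follows that
$$(C^{-1}-\hat C^{-1})e_0=\hat{\mathbb E}[z_0z]-C^{-1}e_0+O_\prec(N/M).$$
The linear part has mean zero given the teacher.

Expand the Gibbs average of $z_0^2|z|^2$ in cumulants. It equals $(C^{-1})_{00}\operatorname{Tr}C^{-1}+2(C^{-2})_{00}$, plus a contraction of $\Gamma_4$ with $(C^{-1}e_0)^{\otimes2}\otimes C^{-2}$. By Proposition 3(c), that contraction is $-2+O_\prec(N^{1/2})$. Likewise, the Gibbs average of $z_0^4$ is $O_\prec(1)$. The components $j\ge1$ of the linear part thus have total variance
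$$\big((1+v)^2N+O_\prec(N^{1/2})\big)/M .$$
After division by $v$, this is the term $c_1N/M$.

Next, $\max_{j\ge1}|\hat C_{0j}|\prec N^{-1/2}$ and $\hat s-s\prec N^{-1/2}+\sqrt{N/M}$. We also have
$$\operatorname{artanh}x-\frac{x}{1-x^2}=-\frac23x^3+O(x^5).$$
The terms added in the SM and corrected estimators may therefore be evaluated at $C$ and $s$, with row error $O_\prec(N^{-1}\sqrt{N/M}+N^{-3/2})$.

Given the cavity system, $y_j$ is centred Gaussian with variance $(s/N)(1+O_\prec(N^{-1/2}))$. Write $y_j=\sqrt{s/N}\,\xi_j$. By Theorem 3, up to row errors $O_\prec(N^{-3/2})$, the three estimators of $w_j$ have biases
$$(s/N)^{3/2}\big(\tfrac23\xi_j^3-2v\xi_j\big),\qquad-2v\,(s/N)^{3/2}\xi_j,\qquad0 .$$
For standard Gaussian $\xi$ we have $\mathbb E(\frac23\xi^3-2v\xi)^2=\frac83+4(1-v)^2$. Sum over $j$, divide by $v$, and discard exceptional events as in Theorem 1. ∎

## 8. Crossover sample sizes

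By Theorems 1 and 4, pseudo-likelihood overtakes the optimal quadratic cost and the mean field estimator at
$$M_{\rm quad}\sim\frac{c_\infty-c_1}{b(\Phi_1)}\,N^2,\qquad M_{\rm MF}\sim\frac{c_\infty-c_1}{b_{\rm MF}}\,N^3 ,$$
respectively. For $2<\gamma<3$ the mean field estimator is strictly better than every admissible local cost. The corrected estimator has this property for $2<\gamma<4$.

Taking $P(x)=x-x^3/3$ in (12) shows that $c_\infty-c_2=O(v^4)$, so $c_\infty-c_1=\frac23v^2+O(v^3)$. At high temperature the two crossovers therefore approach $N^2/3$ and $N^3/10$.

At $\beta=0.6$ the formulas give $c_1=5.138$ and $c_2=5.194$, while $c_\infty=5.199$ according to [6]. Hence $M_{\rm quad}\approx0.28N^2$ and $M_{\rm MF}\approx0.029N^3$. Taken at face value for $N=200$, the latter corresponds to $\alpha\approx1200$. This is just beyond the range $900\le\alpha\le1000$ simulated in Table 1 of [6].

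## 9. Discussion and outlook

The optimality of the quadratic cost and the consistency of pseudo-likelihood are the two ends of one sequence. Each further power of $N$ in the sample size forces the cost to be orthogonal to one more odd polynomial. Each such constraint strictly increases the variance, and pseudo-likelihood satisfies them all. The individual steps are numerically small, but a cost used beyond its range loses by an unbounded factor.

Our results are restricted to Gaussian SK teachers with $\beta<1$, and Theorem 2 compares costs which are fixed in advance. Theorem 4 shows that costs adapted to the data can do better, and their optimal learning curve remains open. We have not determined the exact floor of the corrected estimator. It would also be interesting to find the corresponding floors for the Wishart teacher of [6], and near $\beta=1$, where our floor coefficients diverge.

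## Appendix A. Overlap bound

This argument is due to Talagrand [13, Chapter 11]. Let $Z$ be the cavity partition function divided by its mean. For $0<\lambda<1-v$, Gaussian integration gives
$$\mathbb E\big[Z^2\langle e^{\lambda nR^2/2}\rangle\big]\le2^{-n}\sum_\sigma e^{(v+\lambda)(\sum_i\sigma_i)^2/2n}\le(1-v-\lambda)^{-1/2}.$$
By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal S$, with probability bounded below, on which $Z\ge\frac12$ and $\langle nR^2\rangle=O(1)$.

As a function of the standardised couplings, $\ln Z$ is convex, and its squared gradient is at most $v\langle nR^2\rangle$. Hence
$$\ln Z\ge-O(1)\big(1+\operatorname{dist}(\cdot,\mathcal S)\big).$$
By Gaussian concentration the distance is at most $(\ln N)^{2/3}$ with overwhelming probability, so $1/Z\prec1$.

For every $D$, Markov's inequality now gives $\langle e^{\lambda nR^2/2}\rangle\le N^{D+2}$ with probability at least $1-N^{-D}$. On that event $\langle(nR^2)^p\rangle=O((\ln N)^p)$, which proves (1).

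## Appendix B. Proof of equation (9)

Expand $\langle\sigma^{\otimes(2k+2)}\rangle$ in cumulants. By Proposition 3(b), every partition with a block of size at least four contributes $O_\prec(N^{k/2})$. After contraction with ${:}w^{2k+1}{:}$ this is $O_\prec(N^{-(k+1)/2})$, by (2). The remaining partitions are the $(2k+1)!!$ pairings, each of which gives ${:}(w\cdot Aw)^kAw{:}$.

A Gaussian integral yields the identity of formal power series
$${:}e^{\lambda w\cdot Aw/2}Aw{:}=\det(I+\lambda tA)^{-1/2}\exp\Big[\frac\lambda2\,w\cdot A(I+\lambda tA)^{-1}w\Big]\,(I+\lambda tA)^{-1}y .$$
The logarithm of the scalar factor is
$$\frac12\sum_{j\ge1}(-1)^{j-1}\lambda^j\Big(t^{j-1}w\cdot A^jw-\frac{t^j}{j}\operatorname{Tr}A^j\Big)=\frac{\lambda\omega}{2}\zeta-\frac12\Big(\frac{\lambda\omega}{2}\Big)^2+\sum_{j\ge2}\lambda^jO_\prec(N^{-(j+1)/2}).$$
Here we used $\operatorname{Tr}A=n$ and $w\cdot A^2w=t\operatorname{Tr}A^2+O_\prec(N^{-1/2})$.

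The vector factor is $y+\sum_{j\ge1}\lambda^jO_\prec(N^{-j})$. Comparing coefficients of $\lambda^k$ with the generating function of the Hermite polynomials gives
$${:}(w\cdot Aw)^kAw{:}=\omega^k\,\mathrm{He}_k(\zeta)\,y+O_\prec(N^{-(k+1)/2}),$$
as required.

## Appendix C. Concentration of empirical averages

Lemma 1 with $\ell=0$ gives $\langle e^{|w\cdot\tau|}\rangle_w=O(1)$ with overwhelming probability. Thus all observed fields $w\cdot\tau$ are $O_\prec(1)$. Truncating them at any small power of $N$ changes the averages below by less than any power of $N$. Since $|\tau|^2=n$ and $\|C\|=O(1)$, the matrix Bernstein inequality [16] gives
$$\|\hat C-C\|+|\hat G-G|+\|\nabla^2E_\Phi(w)-H\|\prec\sqrt{N/M}.$$

It remains to control the Hessian on the ball $|u-w|\le r$. Put $T=N^{\delta/8}$, and let $e$ range over unit vectors. Proposition 3(c) gives $\sup_e\langle(e\cdot\tau)^4\rangle_w\prec1$. Write
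$$((e\cdot\tau)^2-T^2)_+=(e\cdot\tau)^2-\min\{(e\cdot\tau)^2,T^2\}.$$
The mean of the left-hand side is $O_\prec(T^{-2})$. The empirical average of the first term on the right deviates from its mean by at most $\|\hat C-C\|$. The second term is a bounded, $2T$-Lipschitz function of $e\cdot\tau$. By symmetrisation, contraction [17] and the bounded differences inequality, its deviation is $O_\prec(T^2\sqrt{N/M})$, uniformly in $e$. Hence
$$\sup_e\hat{\mathbb E}\,((e\cdot\tau)^2-T^2)_+\prec N^{-\delta/4}.$$

Let $Q\ge1$ bound $|\Phi''|$ and $|\Phi'''|$ at all the fields $u\cdot\tau$ with $u$ in the ball and $\tau$ in the sample. Then
$$|\Phi''(u\cdot\tau)-\Phi''(w\cdot\tau)|\,(e\cdot\tau)^2\le QT^2|(u-w)\cdot\tau|+2Q\,((e\cdot\tau)^2-T^2)_+ .$$
Average over the sample, and use $\hat{\mathbb E}|(u-w)\cdot\tau|\le r\|\hat C\|^{1/2}$ together with $r\le2N^{\eta-\delta/2}$. This gives
$$\sup_{|u-w|\le r}\|\nabla^2E_\Phi(u)-H\|\prec QN^{\eta-\delta/4}.$$
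If $M<N^2$, then $Q=O(1)$ by admissibility. If $M\ge N^2$, the fields are bounded by $|w\cdot\tau|+\sqrt n\,r\prec N^\eta$, so $Q\prec N^{p\eta}$ with $p$ depending only on $\Phi$. In both cases (11) follows for sufficiently small $\eta$.
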